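# The optimal one-pass ratio for item-arriving submodular ranking in polynomial memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum submodular ranking (MSR) asks for one sequence of items that serves many demands with non-decreasing submodular utilities. In the item-arriving version of Zhang, Tatti and Gionis, each demand sees an arbitrary subset of the $K$ positions, and the items are read in one pass. They obtained a $5.828$-approximation and noted a lower bound of $2$. We show that, with memory polynomial in $K$, the optimal ratio is $c_*=3.146\ldots$, the larger root of $c=2+\ln c$. We give a randomized polynomial-time $(c_*+\varepsilon)$-approximation that stores $O(K/\varepsilon)$ items. We also prove that every randomized one-pass $(c_*-\varepsilon)$-approximation needs memory $2^{K^{\Omega_\varepsilon(1)}}$, even for coverage utilities and with unlimited time. The same bound holds for maximum coverage over a partition matroid of rank $K$, where this ratio was known to be optimal for near-linear memory. With $(K/\varepsilon)^{O(K)}$ stored items, the ratio for ranking drops to $2+\varepsilon$.

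## 1 Introduction

Submodular functions are the standard model of diminishing returns, and most algorithms for them choose a set. Many applications call instead for a sequence that is shared by several users. A cinema programme is an example: each visitor can attend only some showtimes, and cares only about the films shown then.

Zhang, Tatti and Gionis [13, 14] formalize such tasks as *maximum submodular ranking* (MSR). In their *item-arriving* problem (MSR-I), every demand has a submodular utility and a set of available slots. The items arrive in a stream that is too long to store. They reduce MSR-I to submodular matching, and obtain a $5.828$-approximation with memory linear in the total size of the availability sets. The lower bound of $2$ that they note already holds for a single demand.

Two questions remain. What is the best ratio in one pass? And since the number $K$ of slots is small compared with the stream, does memory $K^2$ or $K^{100}$ help? We answer both. Throughout, let

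$$c_*=3.1461\ldots,\qquad \alpha=\ln c_*=c_*-2 .$$

Our contributions are the following (see also Table 1).

- We give a randomized $(c_*+\varepsilon)$-approximation for MSR-I that runs in polynomial time and stores $O(K/\varepsilon)$ items (Theorem 4.1).
- We show that, for arbitrary availability sets, ratio $c_*-\varepsilon$ requires memory $2^{K^{\eta}}$ for some $\eta=\eta(\varepsilon)>0$ (Theorem 5.1).
- We prove the same lower bound for maximum coverage over a partition matroid of rank $k$ (Theorem 5.2). The previous bound at this ratio excluded $k\,\mathrm{polylog}(n)$ bits [6].

**Table 1.** One-pass approximation ratios for MSR-I.

| Memory | Achievable | Not achievable |
|---|---|---|
| $O(K)$ items, earlier work | $4$ [3, 12] | $2-\varepsilon$ [5] |
| from $O(K/\varepsilon)$ items to $2^{K^{\eta}}$ items | $c_*+\varepsilon$ (Theorem 4.1) | $c_*-\varepsilon$ (Theorem 5.1) |
| $(K/\varepsilon)^{O(K)}$ items | $2+\varepsilon$ (Proposition 5.7) | $2-\varepsilon$ [5] |

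Section 2 reviews related work and Section 3 defines the problem. The algorithm is in Section 4 and the lower bounds are in Section 5. Section 6 concludes, and two proofs are deferred to the appendix.

## 2 Related work

**Ranking and assignment.** MSR was introduced in [13], and MSR-I in [14]. Treating each slot as a label with budget one makes MSR-I a $k$-submodular maximization problem. The streaming algorithms of Ene and Nguyen [3] and of Spaeh, Ene and Nguyen [12] then give ratio $4$. The ratio in [12] approaches $c_*$ only when all budgets are large.

**Submodular matching.** The ratio $5.828$ in [14] comes from Levin and Wajc [9]. Hajiaghayi, Mittal, Monemizadeh and Yang [7] improve it to $3.916$ on simple graphs, with memory near-linear in the number of vertices. They also show that $3.869$ is impossible in that memory when edges arrive in arbitrary order. Hence a guarantee for general edge streams cannot yield $c_*$.

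**Streaming over a matroid.** Chan et al. [2] achieve ratio $c_*$ for partition matroids, and Feldman et al. [4] achieve it for all matroids. Our stream phase follows their idea of filling capacity fractionally at geometrically rising prices. Ranking adds a second constraint, since an item can occupy only one slot. We handle it by reconsidering evicted items and by optimizing over the stored items after the pass. The latter step is in the spirit of [1], and it uses the cost-scaled greedy of [11].

**Lower bounds.** The closest earlier work is by Hajiaghayi, Mittal and Monemizadeh [6]. They prove that $c_*$ is optimal over partition matroids for algorithms with $k\,\mathrm{polylog}(n)$ bits. Their streams have $n=k^{1+o(1)}$ elements, so slightly superlinear memory can store them entirely.

We take from [6] the sellers and buyers driven by random walks, the rule for offers, and the charging argument that produces $c_*$. Lemma 5.3 is a self-contained derivation of that part. Our new ingredient is a way of hiding the optimum among exponentially many candidates while using only polynomially many parts. We also use a coverage gadget modelled on the hard instances of [5].

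## 3 Problem definition

**Submodularity.** We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. A function is non-decreasing and submodular if $f(v\mid Y)$ is nonnegative and does not increase as $Y$ grows. All our functions vanish on the empty set. A *coverage function* assigns a set of features to each item and measures the union.

**Problem 3.1 (Item-arriving MSR [14]).** We are given non-decreasing submodular functions $f_1,\dots,f_m$ on items, and sets of slots $R_1,\dots,R_m$ with union $[K]$. The $n$ items arrive once each, in an order fixed in advance. A *ranking* is a set $S$ of item–slot pairs in which no item and no slot occurs twice. The goal is to output a ranking that maximizes

$$g(S)=\sum_{i=1}^m f_i\bigl(\{v:(v,t)\in S\text{ for some }t\in R_i\}\bigr).$$

The function $g$ is non-decreasing and submodular on arbitrary sets of pairs [14]. An algorithm is a *$c$-approximation* if its expected value is at least $\mathrm{OPT}/c$ on every stream.

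**Memory.** Our algorithms evaluate $g$ only on stored items. Our lower bounds allow much more. The algorithm knows the functions on a universe of potential items, of which a subset arrives. It has unlimited time and randomness, but its output must always consist of items that arrived. It has *memory $M$* if one of the following holds:

- its state between arrivals consists of $M$ bits; or
- its state is unrestricted, but it holds at most $M$ items, never regains a dropped item, and outputs only items it holds.

## 4 Item-arriving MSR in linear memory

**Theorem 4.1.** For every $\varepsilon\in(0,1)$, MSR-I has a randomized one-pass $(c_*+\varepsilon)$-approximation that stores $O(K/\varepsilon)$ items and numbers. Its running time and its number of value queries are polynomial in $n$, $m$, $K$ and $1/\varepsilon$.

The proof uses only that $g$ is non-decreasing and submodular. The theorem therefore also covers submodular bipartite matching with $K$ fixed vertices on one side and arriving vertices on the other.

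It suffices to prove ratio $c_*+O(\varepsilon)$ when $\varepsilon=1/L$ for a large integer $L$. Put

$$\kappa=1-(1+\alpha/L)^{-L}=1-1/c_*-O(\varepsilon).$$

Each slot $t$ has $L$ cells and a counter $a_t$, and each stored item occupies exactly one cell. A *draw* chooses a uniformly random cell in every slot, independently. It yields a ranking $P$, consisting of the pairs $(v,t)$ such that $v$ is in the chosen cell of $t$. Let $P^{-t}$ be $P$ without its pair in slot $t$, and define

$$w(v,t)=\mathbb E\,g\bigl((v,t)\mid P^{-t}\bigr).$$

Let $\mu\le\mathrm{OPT}$ be the largest value of a single pair seen so far.

After the stream we use two more functions on pairs with stored items. Let $S_P$ consist of the pairs of $S$ whose item does not occur in $P$, and put

$$h(S)=\mathbb E\,g(S_P\mid P),\qquad \mathrm{cost}(S)=\kappa\sum_{(v,t)\in S}a_t .$$

The function $h$ is non-decreasing and submodular.

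**Algorithm 1.**

1. Start with empty cells and zero counters.
2. When an item $v$ arrives, update $\mu$ and repeat the following.
   - Compute an estimate $\hat w(v,t)$ of $w(v,t)$ for each slot $t$. If no slot has $\hat w(v,t)>\alpha a_t+\varepsilon\mu/K$, discard $v$ and wait for the next arrival.
   - Otherwise take such a slot $t$, add $\hat w(v,t)/L$ to $a_t$, and write $v$ into the next cell of $t$ in cyclic order.
   - If that cell was empty, wait for the next arrival. If not, continue with the evicted item in the role of $v$.
3. After the stream, start with $S=\emptyset$. Among the pairs $e$ with a stored item that extend $S$ to a larger ranking, add the one with the largest estimate of $h(e\mid S)-\frac32\mathrm{cost}(e)$. Repeat as long as this estimate is positive.
4. Take a fresh draw $P$. Return $S_P$ together with the pairs of $P$ in slots that $S$ does not use.

**Estimates and resources.** All marginal gains lie in $[0,\mu]$. By Hoeffding's inequality, polynomially many draws give an estimate in $[0,\mu]$ that lies below the true value by between $0$ and $\varepsilon^2\mu/K$. We let the $j$-th estimate fail with probability at most $\varepsilon/(2j^2)$. At the price of a factor $1-\varepsilon$, we fix a run of steps 1–3 in which no estimate fails.

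During one arrival, the first insertion into slot $t$ makes $a_t\ge\varepsilon^2\mu/K$. Each further insertion multiplies $a_t$ by at least $1+\alpha/L$ and requires $\alpha a_t<\mu$. So an arrival causes $O(KL\log(KL))$ insertions. At most $KL+1$ items are held at any time.

In the rest of this section we bound the ratio. Write $a(U)=\sum_{t\in U}a_t$. Let $O$ be an optimal ranking, and let $O_1$ consist of its pairs whose item is stored at the end. Let $U_1$ be the slots of $O_1$, and let $U_0=[K]\setminus U_1$.

**Lemma 4.2.** For the final contents of the cells, the following hold.

(i) For every $U\subseteq[K]$, the pairs of $P$ in slots of $U$ have expected value at least $\kappa\,a(U)$.

(ii) $(1-3\varepsilon)\mathrm{OPT}\le(1+\alpha+\varepsilon)\,a(U_0)+(1+\varepsilon)\,a(U_1)+h(O_1)$.

*Proof.* Use one random choice of cells for the whole run. Call an insertion *active* if its cell is chosen, and *final* if it is never evicted. An insertion into slot $t$ is active with probability $1/L$, independently of $P^{-t}$.

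(i) Add the active final insertions into $U$ in chronological order. The predecessors of an insertion $(v,t)$ lie in other slots, and they were stored when it was made. They therefore belong to the set $P^{-t}$ of that moment. By submodularity, the insertion contributes at least $w(v,t)/L\ge\hat w(v,t)/L$ in expectation.

If slot $t$ had at most $L$ insertions, these contributions add up to $a_t$. Otherwise its counter was at most $(1+\alpha/L)^{-L}a_t$ before the last $L$ insertions, so they add up to at least $\kappa a_t$.

(ii) Let $H$ contain the pairs of all active insertions, final or not. It contains the draw of every moment. Every insertion has $w\le(1+\varepsilon)\hat w$, so adding them chronologically gives $\mathbb E\,g(H)\le(1+\varepsilon)a([K])$.

If $(v,t)\in O\setminus O_1$, then $v$ was discarded, and hence $\mathbb E\,g((v,t)\mid H)\le\alpha a_t+2\varepsilon\mu/K$. Therefore

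$$\mathrm{OPT}\le\mathbb E\,g(H\cup O)\le(1+\varepsilon)a([K])+\alpha\,a(U_0)+2\varepsilon\,\mathrm{OPT}+\mathbb E\,g(O_1\mid P).$$

Order $O_1$, and give each pair its marginal gain over its predecessors. These gains add up to at most $\mathrm{OPT}$. Deleting the pairs whose item occurs in $P$ lowers $g(O_1\mid P)$ by at most the sum of their gains. Each pair is deleted with probability $1/L$, so $\mathbb E\,g(O_1\mid P)\le h(O_1)+\varepsilon\,\mathrm{OPT}$. ∎

**Lemma 4.3.** Step 3 returns a ranking $S$ with

$$h(S)-\mathrm{cost}(S)\ge\tfrac13h(O_1)-\tfrac12\mathrm{cost}(O_1)-\varepsilon\,\mathrm{OPT}.$$

*Proof.* Each iteration increases $h-\frac32\mathrm{cost}$ by a positive amount, which we call its gain. Charge $o\in O_1$ to the first chosen pair that shares its item or its slot, if there is one.

The pair $o$ was a candidate in that iteration, so $h(o\mid S)-\frac32\mathrm{cost}(o)$ is at most the gain plus $\varepsilon^2\mu/K$. For an uncharged $o$, the same quantity is at most $\varepsilon^2\mu/K$. No iteration is charged more than twice. Summing over $O_1$ gives

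$$h(O_1)-h(S)-\tfrac32\mathrm{cost}(O_1)\le2h(S)-3\,\mathrm{cost}(S)+\varepsilon^2\mu ,$$

and the claim follows by rearranging. ∎

*Proof of Theorem 4.1.* The output is a ranking. By submodularity and Lemma 4.2(i), its expected value is at least $\kappa\,a([K])-\mathrm{cost}(S)+h(S)$. By Lemma 4.3, this is at least

$$\kappa\,a(U_0)+\tfrac{\kappa}{2}\,a(U_1)+\tfrac13h(O_1)-\varepsilon\,\mathrm{OPT}.$$

Compare this with Lemma 4.2(ii) term by term. Up to $O(\varepsilon)$, the three ratios are

$$\frac{1+\alpha}{1-1/c_*}=c_*,\qquad\frac{2c_*}{c_*-1},\qquad3 .$$

Since $c_*>3$, the first is the largest. ∎

## 5 Item-arriving MSR in larger memory

We now show that no polynomial amount of memory improves on Theorem 4.1.

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, for infinitely many $K$, no randomized one-pass algorithm with memory $2^{K^\eta}$ is a $(c_*-\varepsilon)$-approximation for MSR-I. This holds with $O_\varepsilon(K)$ coverage functions on a universe of $2^{\mathrm{poly}(K)}$ items.

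We derive it from a result on subset selection. Here the universe is divided into $k$ parts, and a feasible set has at most one element from each part.

**Theorem 5.2.** For every $\varepsilon>0$ there is an $\eta>0$ such that the following holds for infinitely many $k$. There is a coverage function $f$ on a universe with $k$ parts and $2^{\mathrm{poly}(k)}$ elements, such that every randomized one-pass algorithm with memory $2^{k^\eta}$ has expected value below $(1/c_*+\varepsilon)\mathrm{OPT}$ on some stream.

A ranking may put any item in any slot, so the reduction must discourage the algorithm from ignoring the parts.

*Proof of Theorem 5.1.* Choose $\varepsilon'\in(0,1)$ with $1/(c_*-\varepsilon)\ge1/c_*+2\varepsilon'$, and take $f$ from Theorem 5.2 for $\varepsilon'$. Let $Q$ be a prime between $k/\varepsilon'$ and $2k/\varepsilon'$, and identify the parts with distinct members of $\mathbb F_Q$.

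The slots are the $K=kQ$ points $(i,j)\in\mathbb F_Q^2$ for which $i$ is a part. When an element $e$ of part $i$ arrives, we present the items $(e,j)$ for all $j\in\mathbb F_Q$. We call slot $(i,j)$ the *home* of $(e,j)$.

There is one demand for each of the $Q^2$ non-vertical lines. It is available at the slots on its line. It ignores items whose home is off the line, and applies $f$ to the elements underlying the remaining items. This is a coverage function.

Let $\mathrm{OPT}$ denote the optimum for $f$. Placing all copies of an optimal set at home gives a ranking of value $Q^2\,\mathrm{OPT}$.

Conversely, take any ranking $S$. An item placed away from home counts for at most one demand, because two points lie on only one line. Removing all such items therefore loses at most $kQ\cdot\mathrm{OPT}$. The remaining items on a uniformly random line give a feasible set, with expected value at least $g(S)/Q^2-\varepsilon'\mathrm{OPT}$.

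Thus a $(c_*-\varepsilon)$-approximation for MSR-I yields value $(1/c_*+\varepsilon')\mathrm{OPT}$ for $f$ with the same memory. Since $K=O_\varepsilon(k^2)$, the theorem follows from Theorem 5.2. ∎

We prove Theorem 5.2 by describing a random market and then turning it into a stream.

**The market.** Time consists of dates $1,2,\dots$. An agent has a birth date $\beta$ and independent *symbols* $\sigma_1,\sigma_2,\dots$. Each symbol consists of a *step* and an independent *coin*. For a parameter $\gamma>1$, the step is $+1$ with probability $1/(1+\gamma)$ and $-1$ otherwise. The step of $\sigma_r$ moves the agent's walk from $X_r$ to $X_{r+1}$. What an agent does at date $t$ depends only on its symbols of earlier dates.

- A *seller* makes a *sale* at the first date $t\ge\beta$ with $X_t-X_\beta=j$, for each level $j\in\{0,\dots,B\}$ that it reaches. The price is $w_t=\gamma^j/W$. The constant $W\ge1$ makes the expected price of the last sale equal to $1$.
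- A *buyer* makes an *offer* at date $\beta$. After each offer, a fixed rule reads the symbols from that date on and decides when to make the next offer, if ever. Let $d>0$ be the probability that there is no next offer.

Fix a horizon $T$. For $t\le T$, summing over birth dates, define

$$m_t=\sum_{\beta\le t}\Pr[\text{offer at }t],\qquad \pi_t=\sum_{\beta\le t}\mathbb E\bigl[w_t\,\mathbf 1\{\text{last sale at }t\}\bigr].$$

These numbers do not depend on $T$. As $t$ grows, $dm_t$ and $\pi_t$ both increase to $1$.

Let $\lambda_t(\sigma_t,\dots,\sigma_T)$ be the conditional probability that an offer at date $t$ is the last one. It has mean $d$, and every buyer satisfies

$$\sum_{t\le T}\mathbf 1\{\text{offer at }t\}\,\lambda_t\le1. \tag{1}$$

The next lemma holds the part of the construction that comes from [6]. It is proved in Appendix A.1.

**Lemma 5.3.** For every $\varepsilon>0$ one can choose $\gamma$, $B$, $T$, the rule for offers, and a function $Y\ge0$ of a buyer's symbols from its birth on, with the following properties. Put

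$$A=\mathbb E\bigl[1-(1+Y)e^{-Y}\bigr],\qquad \Psi_t(\sigma_t,\dots,\sigma_T)=d\sum_{\beta\le t}\mathbb E\bigl[\mathbf 1\{\text{offer at }t\}\,e^{-Y}\bigm|\sigma_t,\dots,\sigma_T\bigr].$$

Then $0\le\Psi_t\le1$. Let $\bar\Psi_t$ be the average of $\Psi_t$ over the coins, which is a function of the steps.

(a) Every seller satisfies $A+\mathbb E\max_t w_t\bar\Psi_t\le1/c_*+\varepsilon$. The maximum is over its sales up to date $T$, and $\bar\Psi_t$ is evaluated at its own steps.

(b) $\sum_{t\le T}d\,m_t\pi_t\ge(1-\varepsilon)T$.

(c) For some integer $q$, the symbols up to date $T$ can be taken uniform in $\mathbb Z_q^2$. The first coordinate determines the step and the second determines the coin.

Sellers will supply elements, and buyers will be covered. By (b), last sales can cover almost all buyers at their last offers. By (a), much less is covered if each sale reaches only buyers whose future steps equal the seller's. We build a stream in which elements of the first kind exist, but the algorithm keeps only elements of the second kind.

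Fix the parameters of Lemma 5.3. Then choose a large integer $J$, a small $\delta>0$ and a large integer $\ell$, in this order. The remaining parameter $s$ tends to infinity.

**Keys and addresses.** Each date $r\le T$ has two random *keys* $z_r,z'_r:[s]\to\mathbb Z_q$, and all their entries are independent. An entry of $z'_r$ is uniform. An entry of $z_r$ is $0$ with probability $1-\delta$, and is otherwise drawn uniformly.

Let $\mathcal X=\mathbb Z_q^2\times[s]^\ell$ and $\mathcal Y=\mathbb Z_q^2\times[s]^{\ell+2}$. There is a seller of mass $|\mathcal X|^{-T}$ for each $(\beta,x)\in[T]\times\mathcal X^T$. There is a buyer of mass $|\mathcal Y|^{-T}$ for each $(\beta,y)\in[T]\times\mathcal Y^T$. Their symbols at date $r$ are

$$o+\Bigl(\sum_{j=1}^\ell z_r(u_j),\,0\Bigr)\quad\text{for }x_r=(o;u_1,\dots,u_\ell),$$

$$o+\Bigl(\sum_{j=0}^\ell z_r(u_j),\,z'_r(u')\Bigr)\quad\text{for }y_r=(o;u_0,\dots,u_\ell;u').$$

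Because of the offsets $o$, a uniform address has independent uniform symbols for every choice of keys.

An *extension* is a triple $e_r=(j,u,u')\in\{0,\dots,\ell\}\times[s]^2$. We obtain $x_r\oplus e_r\in\mathcal Y$ by inserting $u$ at position $j$ and appending $u'$. The map $(x_r,e_r)\mapsto(x_r\oplus e_r,j)$ is a bijection.

An extension can change the step only if $z_r(u)\ne0$. Such values $u$ are rare and cannot be located before the key is known. On the other hand, $\ell$ is large, so almost every buyer contains many of them. Almost every buyer can thus be reached from sellers with any prescribed steps.

**Loads.** Put $C=(4/\delta)^T/d$. A *profile* for date $t$ is a function $\chi$ of $e=(e_t,\dots,e_T)$ with $0\le\chi\le C$ and $\mathbb E_e\chi(e)\le1$, where $e$ is uniform.

Consider a sale of seller $(\beta,x)$ at date $t$, together with a profile $\chi$. On a buyer with address $y$ that offers at $t$, it puts the *load*

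$$d\,w_t\,|\mathcal X|^{-T}|\mathcal Y|^{T-t+1}\;\mathbb E_e\bigl[\chi(e)\,\mathbf 1\{x_r\oplus e_r=y_r\text{ for all }r\ge t\}\bigr]. \tag{2}$$

It puts no load on other buyers.

Divide each buyer into $Z$ *shares* of equal mass, where $Z$ is $s$ times the number of sellers. A set of shares is *admissible* for the sale if, for some profile, the fraction that it takes from each buyer is at most the load on that buyer. Admissibility depends only on the keys of dates before $t$.

**Features and elements.** Each date $t$ has rounds $i=1,\dots,J^2-J$. Each round has an independent uniform *password* $\tau^*_{t,i}\in[2^s]$. Let $\Omega$ be the product probability space with a uniform coordinate $\omega_{t,i,\tau}\in[J^2-i+1]$ for every round $(t,i)$ and every $\tau\in[2^s]$. The features are the pairs of a share and a point of $\Omega$, with the product measure.

There is one part for each seller and each $i$, so $k=\Theta(s^{\ell T})$. An element of this part is specified by a date $t$, a set $S$ of shares, numbers $\tau_1,\dots,\tau_i\in[2^s]$ and a one-bit *tag*. It covers

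$$S\times\{\omega:\ \omega_{t,i,\tau_i}=1,\ \ \omega_{t,i',\tau_{i'}}\ne1\text{ for all }i'<i\}.$$

We call the second factor its *block*. Every block has probability $1/J^2$. The universe has size $2^{\mathrm{poly}(k)}$, and neither it nor the coverage function $f$ depends on the keys or passwords.

**The stream.** The rounds come in chronological order. In round $(t,i)$, consider every seller with a sale at $t$, every set $S$ admissible for that sale, and every $\tau_i\in[2^s]$. Set $\tau_{i'}=\tau^*_{t,i'}$ for $i'<i$. The corresponding element arrives with an independent uniform tag. We call it *lucky* if also $\tau_i=\tau^*_{t,i}$.

The stream up to the end of round $(t,i)$ is independent of $\tau^*_{t,i}$ and of the keys of dates $t,\dots,T$.

**Lemma 5.4.** With probability $1-o(1)$, we have $\mathrm{OPT}\ge(1-2\varepsilon)T$.

*Proof.* Let $\nu_r$ and $\nu'_r$ be the empirical distributions of the entries of $z_r$ and $z'_r$. With probability $1-o(1)$, all $r$ and all $v\in\mathbb Z_q$ satisfy

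$$\nu_r(v)\ge\frac{\delta}{2q},\qquad\frac1{2q}\le\nu'_r(v)\le\frac1{(1-\delta)q}.$$

Assume this. For each seller take its last sale up to date $T$, say at date $t$. Writing $e_r=(j_r,u_r,u'_r)$, use

$$\chi(e)=\frac{\lambda_t(\text{symbols of }x\oplus e)}{d}\prod_{r=t}^T\frac1{q^2\,\nu_r(z_r(u_r))\,\nu'_r(z'_r(u'_r))}.$$

The product reweights $e$ so that the symbols of $x\oplus e$ become uniform. Hence $\chi$ has mean $1$. It is also at most $C$, so it is a profile.

Call a buyer *typical* if, for all $r$ and $v$, the key $z_r$ equals $v$ on at least a $(1-\delta)\nu_r(v)$ fraction of the $\ell+1$ positions of $y_r$. For large $\ell$, at least a $1-\delta$ fraction of addresses are typical, by Chebyshev's inequality. Typicality does not involve the offsets, so it is independent of the symbols.

Fix a typical buyer that offers at $t$, and sum (2) over the chosen sales of date $t$. There are $(\ell+1)|\mathcal Y|/|\mathcal X|$ extensions per date, so the sum equals

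$$\lambda_t\sum_{\beta\le t}\mathbb E\Bigl[w_t\,\mathbf 1\{\text{the chosen sale of }(\beta,x)\text{ is at }t\}\prod_{r=t}^T\frac1{q^2\,\nu_r(v_r)\,\nu'_r(z'_r(u'_r))}\Bigr].$$

Here $\lambda_t$ and $u'_r$ are those of the buyer, and $x_r$ is uniform for $r<t$. For $r\ge t$, we get $x_r$ from $y_r$ by deleting $u'_r$ and a uniformly random position, and $v_r$ is the value of $z_r$ at that position.

By typicality and the bound on $\nu'_r$, we may drop the product and make the $v_r$ independent and uniform, losing at most a factor $(1-\delta)^{2T}$. The seller's steps then have their law in the market. A sale at $t\le T$ that is the last one ever is also the last one up to $T$. Hence the sum is at least $(1-\delta)^{2T}\lambda_t\pi_t$.

Now give the sellers disjoint sets of shares of each buyer, within their loads. Since (1) holds and $\pi_t\le1$, a typical buyer has at least a fraction

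$$(1-\delta)^{2T}\sum_{t\le T}\mathbf 1\{\text{offer at }t\}\,\lambda_t\pi_t-1/s$$

of its shares assigned. The term $1/s$ pays for rounding.

In every part of a seller, take the lucky element of its chosen sale with its assigned set. The lucky blocks of one date are disjoint and have total probability $1-1/J$. Therefore

$$\mathrm{OPT}\ge(1-1/J)\Bigl((1-\delta)^{2T+1}\sum_{t\le T}d\,m_t\pi_t-T/s\Bigr).$$

The claim follows from Lemma 5.3(b). ∎

The next lemma is the source of the exponential memory bound. It uses McDiarmid's inequality [10]: if changing any one of $N$ independent variables changes $F$ by at most $a$, then $\Pr[F\ge\mathbb EF+\delta]\le\exp(-2\delta^2/(Na^2))$.

**Lemma 5.5.** Fix a seller address $x$, a date $t$ and a profile $\chi$. For large $s$, with probability at least $1-\exp(-\delta^2s/(TC^2))$ over the keys of dates $t,\dots,T$,

$$\mathbb E_e\bigl[\chi(e)\,\Psi_t(\text{symbols of }x\oplus e)\bigr]\le\bar\Psi_t(\text{steps of }x)+(T+2)\delta. \tag{3}$$

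*Proof.* Condition on the entries of $z_r$ at the coordinates of $x_r$, for all $r\ge t$. This fixes the seller's steps from date $t$ on. Extensions that insert one of these coordinates contribute at most $CT\ell/s\le\delta$ to the left side.

For any other $e$, all inserted coordinates have key value $0$ with probability at least $1-T\delta$. The coins of $x\oplus e$ are uniform and independent of this event. So the left side has expectation at most $\bar\Psi_t+(T+1)\delta$.

Each of the at most $2Ts$ remaining key entries affects a $1/s$ fraction of the extensions. It therefore changes the left side by at most $C/s$. McDiarmid's inequality gives the claim. ∎

**Lemma 5.6.** There is a constant $\eta'>0$ such that every deterministic algorithm with memory $M\le2^{\eta's}$ outputs a set of value at most $(1/c_*+2\varepsilon)T$ with probability $1-o(1)$.

*Proof.* We first identify the elements of a round $(t,i)$ that the algorithm can still output later. We call them *remembered*. If memory is counted in elements, these are the ones it holds at the end of the round.

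If memory is counted in bits, condition on the keys of earlier dates and on the passwords and tags of earlier rounds. The state at the end of the round is then a function of the round's tags. Call an element remembered if it arrives under every tag vector that leads to this state.

Only remembered elements can be output. Otherwise we could change the round's tags without changing the state, and the algorithm would output an element that did not arrive. A state that determines more than $M+s$ tags has probability at most $2^{-M-s}$, and there are at most $2^M$ states. So with probability at least $1-2^{-s}$, at most $M+s$ elements are remembered.

For each remembered element, fix a profile that witnesses its admissibility, using only the keys of earlier dates. The remembered elements and their profiles are independent of $\tau^*_{t,i}$ and of the keys of dates $t,\dots,T$. The number of rounds is constant. For small $\eta'$, a union bound shows that with probability $1-o(1)$ no remembered element is lucky and all of them satisfy (3). Assume this.

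Condition on all the coordinates $\omega_{t,i,\tau^*_{t,i}}$. Distinct blocks of elements that are not lucky then become independent events. Each has a conditional probability $p\le1/(J+1)$ with mean $1/J^2$, and $1-p\ge e^{-(1+1/J)p}$. By Jensen's inequality, the union of $j$ such blocks has probability at most

$$1-e^{-(1+1/J)j/J^2}\le(1+1/J)\bigl(1-e^{-j/J^2}\bigr).$$

For a buyer, let $\Lambda$ be the total load of the output elements on it, divided by $J^2$. Averaging over its shares and using concavity, the covered fraction of the buyer is at most $(1+1/J)(1-e^{-\Lambda})$.

The tangent at $Y$ gives

$$1-e^{-\Lambda}\le1-(1+Y)e^{-Y}+e^{-Y}\Lambda .$$

Take the expectation of this inequality given the buyer's first $T$ symbols, and sum over the buyers with their masses. The terms without $\Lambda$ add up to $TA$. By (2), an output element of seller $(\beta,x)$ at date $t$ contributes

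$$J^{-2}\,|\mathcal X|^{-T}\,w_t\;\mathbb E_e\bigl[\chi(e)\,\Psi_t(\text{symbols of }x\oplus e)\bigr]$$

to the remaining terms. Each seller has fewer than $J^2$ parts, and $w_t\le\gamma^B$. By (3) and Lemma 5.3(a), the output has value at most

$$(1+1/J)\,T\bigl(1/c_*+\varepsilon+\gamma^B(T+2)\delta\bigr).$$

For large $J$ and small $\delta$, this is at most $(1/c_*+2\varepsilon)T$. ∎

*Proof of Theorem 5.2.* Take $\eta<1/(\ell T)$, so that $2^{k^\eta}\le2^{\eta's}$ for large $s$. Fix the algorithm's random bits. The ratio of its value to $\mathrm{OPT}$ is always at most $1$, where we read $0/0$ as $1$. By Lemmas 5.4 and 5.6, it is at most $(1/c_*+2\varepsilon)/(1-2\varepsilon)$ with probability $1-o(1)$.

Averaging over the random bits, some stream has expected ratio at most $1/c_*+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

Some restriction on the memory is necessary in Theorem 5.1. The guessing technique of [4, 8] carries over to ranking and gives the following bound, proved in Appendix A.2.

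**Proposition 5.7.** For every $\varepsilon\in(0,1/2)$, MSR-I has a deterministic one-pass $(2+\varepsilon)$-approximation that stores $(K/\varepsilon)^{O(K)}$ items.

## 6 Conclusions

For item-arriving MSR with arbitrary availability, the optimal one-pass ratio in polynomial memory is $c_*=3.146\ldots$. Storing a constant number of items per slot comes within any fixed $\varepsilon$ of this ratio. Improving on it by a constant requires memory exponential in a power of $K$.

The results have three limitations. The exponent $\eta$ depends on $\varepsilon$, so the range between memory $2^{K^\eta}$ and $K^{O(K)}$ is not settled. The hard availability sets are not intervals, and the lower bound says nothing about contiguous time windows. Finally, we do not treat additional matroid constraints on the ranked items.

## References

[1] N. Alaluf, A. Ene, M. Feldman, H. L. Nguyen, A. Suh. Optimal streaming algorithms for submodular maximization with cardinality constraints. arXiv:1911.12959.

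[2] T.-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, Z. G. Tang. Online submodular maximization with free disposal. *ACM Transactions on Algorithms*, 2018.

[3] A. Ene, H. L. Nguyen. Streaming algorithm for monotone $k$-submodular maximization with cardinality constraints. ICML, 2022.

[4] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson, R. Zenklusen. Streaming submodular maximization under matroid constraints. ICALP, 2022.

[5] M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

[6] M. Hajiaghayi, D. Mittal, M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684.

[7] M. Hajiaghayi, D. Mittal, M. Monemizadeh, X. Yang. The complexity of submodular matching in streams and dynamic graphs. arXiv:2612.27898.

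[8] C.-C. Huang, N. Kakimura, S. Mauras, Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM Journal on Discrete Mathematics*, 2022.

[9] R. Levin, D. Wajc. Streaming submodular matching meets the primal-dual method. SODA, 2021.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[11] S. M. Nikolakaki, A. Ene, E. Terzi. An efficient framework for balancing submodularity and cost. KDD, 2021.

[12] F. Spaeh, A. Ene, H. L. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. AAAI, 2025.

[13] G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on a budget. arXiv:2204.04168.

[14] G. Zhang, N. Tatti, A. Gionis. Ranking with submodular functions on the fly. arXiv:2301.06787.

## A Appendix

### A.1 Proof of Lemma 5.3

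Let $\gamma>1$ be rational and let $D\ge2$ be an integer. The walk tends to $-\infty$ almost surely. Its *height* at date $t$ is $H_t=\max_{r\ge t}(X_r-X_t)$. The height is independent of the earlier symbols, and $\Pr[H_t\ge j]=\gamma^{-j}$ by gambler's ruin.

Let $H$ have this law, and put $\varphi(j)=\min(1,\gamma^{j-D})$. Define

$$\xi=\mathbb E\bigl[\varphi(H)\mathbf 1\{H<D\}\bigr]=D(1-1/\gamma)\gamma^{-D},\qquad\zeta=\mathbb E[1-\varphi(H)]=1-\gamma^{-D}-\xi .$$

**The rule.** Suppose an offer is made at date $t_0$. Let $t_1<t_2<\cdots$ be the later dates at which the walk equals $X_{t_0}-1$. Almost surely there is at least one such date, and there are finitely many. For $j\le i$, let

$$M_{j,i}=\max_{t_j\le r\le t_i}(X_r-X_{t_0}+1).$$

Define $p_1,p_2,\dots$ recursively by

$$\sum_{j=1}^ip_j\bigl(1-\varphi(M_{j,i})\bigr)=1-\varphi(M_{0,i}). \tag{4}$$

The coefficient of $p_i$ is $1-\varphi(0)>0$. So $p_i$ is a rational number determined by the steps between $t_0$ and $t_i$.

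We claim that $p_i\ge0$, that $\sum_{j\le i}p_j\le1$, and that $p_i=0$ whenever $M_{0,i}\ge D$. For $i=1$ this is clear. For $i>1$ we use induction and consider two cases.

- If $M_{0,i}=M_{0,i-1}$, the right side of (4) is unchanged and the terms with $j<i$ have not increased.
- Otherwise $M_{j,i}=M_{0,i}$ for all $j<i$. Those terms then add up to at most the right side, since $\sum_{j<i}p_j\le1$.

In both cases $p_i\ge0$. If $M_{0,i}\ge D$, the right side vanishes, so $p_i=0$. If $M_{0,i}<D$, then (4) and $M_{j,i}\le M_{0,i}$ give $\sum_{j\le i}p_j\le1$. This proves the claim.

Given the walk, the next offer is made at $t_i$ with probability $p_i$. To achieve this, a buyer that reaches $t_i$ without a new offer makes one with probability $p_i/(1-\sum_{j<i}p_j)$, using the coin of date $t_i-1$. The symbols up to any horizon $T$ have to realize only finitely many rational probabilities. This proves (c).

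For the last index $i$, equation (4) reads

$$\sum_jp_j\bigl(1-\varphi(H_{t_j})\bigr)=1-\varphi(H_{t_0}+1). \tag{5}$$

Take expectations and use the strong Markov property at each $t_j$. This gives $(1-d)\zeta=\zeta-(\gamma-1)\xi$, that is,

$$d=(\gamma-1)\xi/\zeta>0 .$$

A buyer makes a $j$-th offer with probability $(1-d)^{j-1}$.

**The function $Y$.** Call an offer at date $t$ *low* if $H_t<D$. Let $N$ be the number of low offers of the buyer, and set $Y=N\ln\gamma$. Since $Y\ge0$, we have $0\le\Psi_t\le dm_t\le1$.

Condition on the whole walk and on an offer at date $t$, and number the offers from this one on. Let $G_j$ be $\gamma^{-1}$ raised to the number of low offers among the first $j-1$. If the $j$-th offer exists, multiply $G_j$ by $\varphi$ of its height.

Equation (5) and the identity $\gamma^{-\mathbf 1\{H<D\}}\varphi(H+1)=\varphi(H)$ show that $(G_j)$ is a martingale. It is bounded, and almost surely the offers end. So if $N_t$ counts the low offers from date $t$ on, then

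$$\mathbb E[\gamma^{-N_t}\mid\text{walk},\ \text{offer at }t]=\varphi(H_t). \tag{6}$$

Next consider consecutive offers at dates $t'<t$. Since $p_i=0$ when $M_{0,i}\ge D$, we have $H_{t'}\le\max(D-2,\,H_t-1)$. Iterating, at most $\max(0,H_t-D)$ of the offers before $t$ fail to be low.

Suppose the offer at $t$ is the buyer's $j$-th. Together with (6), we obtain

$$\mathbb E[\gamma^{-N}\mid\text{walk},\ \text{coins before }t]\le\gamma^{-(j-1)}\gamma^{H_t-D}, \tag{7}$$

with equality when $H_t<D$.

Put $\theta=\sum_{j\ge1}((1-d)/\gamma)^{j-1}\le1/d$ and $b=d\theta\gamma^{-D}$. By (6) at the first offer, $\mathbb E\gamma^{-N}=1-\zeta$. Summing the equality case of (7) over $j$ gives $\mathbb E[N\gamma^{-N}]=\theta\xi$. Hence

$$A+b=\zeta-\theta\xi\ln\gamma+b=\zeta+d\theta\Bigl(\gamma^{-D}-\frac{\zeta\ln\gamma}{\gamma-1}\Bigr).$$

Let $D\to\infty$ with $\gamma^D\to c_*$. Then $\xi\to\alpha/c_*$ and $\zeta\to1-(1+\alpha)/c_*=1/c_*$, so the bracket tends to $0$. Fix $\gamma$ and $D$ with $A+b\le1/c_*+\varepsilon/2$.

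**The sellers.** Summing (7) over $j$ and over birth dates, and using $dm_t\le1$, gives

$$\bar\Psi_t\le\mathbb E\bigl[\min(1,b\gamma^{H_t})\bigm|\text{steps up to }T\bigr].$$

If a seller born at $\beta$ sells at level $j$ on date $t$, then $j+H_t=H_\beta$. Therefore

$$w_t\min(1,b\gamma^{H_t})\le\frac{b\,\gamma^{\min(H_\beta,B)}+\gamma^B\,\mathbf 1\{H_\beta\ge B\}}{W}.$$

The right side does not depend on the sale. Since $W=\mathbb E\gamma^{\min(H,B)}=1+B(1-1/\gamma)$, its mean is $b+1/W$. Choosing $B$ with $1/W\le\varepsilon/2$ proves (a).

Finally, $dm_t\pi_t\to1$, so (b) holds for large $T$. ∎

### A.2 Proof of Proposition 5.7

Suppose first that we know a power of two $\mu'$ such that the largest value of a single pair lies in $[\mu',2\mu']$. Put $\Delta=\varepsilon\mu'/K$.

A *plan* is a list of distinct slots $t_1,t_2,\dots$, with thresholds $\theta_i\le2\mu'$ that are positive multiples of $\Delta$. It builds a ranking $S$ in stages. Stage $i$ waits for the first item $v$ with $g((v,t_i)\mid S)\ge\theta_i$ and adds $(v,t_i)$ to $S$. The next stage starts with the next item. We run all $(K/\varepsilon)^{O(K)}$ plans and return the best result.

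To find a good plan, go through the pairs $o=(v,t)$ of an optimal ranking $O$ in order of arrival. Let $S$ be the result of the plan constructed so far, and round $g(o\mid S)$ down to a multiple of $\Delta$. If the result is positive, append $t$ with this threshold. By induction, the earlier stages end before $v$ arrives, so the new stage ends no later than $v$.

The final ranking of this plan satisfies

$$g(S)\ge\sum_{o\in O}g(o\mid S)-K\Delta\ge(1-\varepsilon)\mathrm{OPT}-g(S).$$

To remove the assumption, let $\mu$ be the largest value of a single pair seen so far. Keep the plans for all powers of two $\mu'\in[\mu/2,\,K\mu/\varepsilon]$. Plans for larger $\mu'$ have $\Delta>\mu$ and cannot have accepted any item. They can therefore be started when $\mu'$ enters the range. Rescaling $\varepsilon$ completes the proof. ∎
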